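\documentclass[a4paper,12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\unif}{{\sf Unif}}
\newcommand{\nm}{{\sf N}}
\newcommand{\chisq}{{\sf ChiSq}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\hatG}{\widehat{G}}

\title{An elementary proof of approximate validity for censored-data inferential models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A plausibility function for censored data can be obtained by simulating the relative likelihood, with censoring times drawn from a Kaplan--Meier estimator. The main theorem of Cahoon and Martin says that the plausibility of the true parameter is asymptotically uniform. Their argument uses the root-$n$ theory of the Kaplan--Meier estimator, contiguity, and semiparametric likelihood ratio theory. In this paper, we give a proof that uses none of these, nor even consistency of the estimator. A telescoping product shows that the simulated samples keep enough uncensored observations, and then the textbook proof of Wilks's theorem applies. The regularity conditions, left implicit in the original statement, are written out and verified for the exponential, Weibull, and log-normal models.
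\smallskip

\emph{Keywords and phrases:} bootstrap; Kaplan--Meier estimator; plausibility; random censoring; Wilks's theorem.
\end{abstract}

\section{Introduction}
\label{S:intro}

An event time is \emph{right-censored} if observation stops before the event occurs. In the random censoring model, event times $X_1,\ldots,X_n$ are drawn from a distribution $F_\theta$, with $\theta \in \Theta \subseteq \RR^q$, and censoring times $C_1,\ldots,C_n$ are drawn from a distribution $G$ on $[0,\infty]$, all independently. The data $Y^n$ are the pairs
\begin{equation}
\label{eq:data}
T_i = \min(X_i,C_i), \quad D_i = 1(X_i \leq C_i), \quad i=1,\ldots,n.
\end{equation}
Neither $\theta$ nor $G$ is known, and only $\theta$ is of interest.

\citet{cm2019} measure the plausibility of a parameter value by comparing its relative likelihood with those of simulated samples, whose censoring times come from the Kaplan--Meier estimator $\hatG_n$ of $G$. Their Theorem~1 states that the plausibility of the true value is asymptotically uniform, so that plausibility regions have the nominal coverage in the limit. (We refer throughout to the arXiv version of their paper.) Their strategy is to show that $\hatG_n$ is within order $n^{-1/2}$ of $G$, and then that so small a change leaves the limit law of the relative likelihood intact.

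In this paper, we avoid comparing $\hatG_n$ with $G$ at all. The limit in Wilks's theorem does not involve the censoring distribution, so all that matters is that $\hatG_n$ does not censor too heavily. That follows in one line from its definition. What remains is the classical proof of Wilks's theorem, which we carry out in full. No result on the asymptotics of the Kaplan--Meier estimator, the bootstrap, or the likelihood ratio is invoked.

Section~\ref{S:background} recalls the construction and related work. Section~\ref{S:main} gives the regularity conditions, the Kaplan--Meier bound, and the theorem. Section~\ref{S:examples} checks the conditions for the three models treated by \citet{cm2019}, and Section~\ref{S:discuss} concludes. The proof is in Appendix~\ref{S:proof}.

\section{Background}
\label{S:background}

\subsection{The plug-in inferential model}

We reserve $\theta$ for the true parameter and write $\vartheta$ for a generic one, with density $f_\vartheta$ and survival function $\bar F_\vartheta$. The likelihood and relative likelihood are
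\[ L_{Y^n}(\vartheta) = \prod_{i=1}^n f_\vartheta(T_i)^{D_i} \bar F_\vartheta(T_i)^{1-D_i}, \qquad R_{Y^n}(\theta) = \frac{L_{Y^n}(\theta)}{\sup_{\vartheta \in \Theta} L_{Y^n}(\vartheta)}, \]
where the ratio is 0 if the supremum is infinite. Let $H^n_{\theta,G}$ be the distribution function of $R_{Y^n}(\theta)$ under the law $\prob_{\theta,G}$ described in \eqref{eq:data}. For known $G$, the generalized inferential model of \citet{martin2015,martin2018} assigns to $\theta$ the plausibility $H^n_{\theta,G}(R_{Y^n}(\theta))$. For unknown $G$, \citet{cm2019} use
\begin{equation}
\label{eq:pl}
p_{Y^n}(\theta;\hatG_n) = H^n_{\theta,\hatG_n}(R_{Y^n}(\theta)),
\end{equation}
where $\hatG_n$ is the estimator of \citet{km1958} computed from the pairs $(T_i,1-D_i)$, with any leftover mass placed at $\infty$.

\subsection{Earlier arguments}

The proof in \citet{cm2019} rests on two substantial results. One is the weak convergence of the Kaplan--Meier process \citep{bc1974}. The other is the limit theory for semiparametric likelihood ratios under contiguous alternatives \citep{banerjee2005}, which builds on \citet{mv1997}.

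The quantity \eqref{eq:pl} is also a bootstrap p-value for an asymptotic pivot, as in \citet{beran1988}, and resampling censoring times from $\hatG_n$ goes back to \citet{efron1981}. We borrow from the bootstrap literature the device of proving a limit theorem along nonrandom sequences of distributions and applying it path by path \citep[e.g.,][]{beran1984}. That the simulated censoring mechanism matters little is not a new observation either. \citet{hjort1992}, extending the likelihood theory of \citet{borgan1984}, notes that the sensible ways of drawing censoring times all give the parametric bootstrap the same large-sample behavior. \citet{pb2006,pb2015} study the insensitivity of higher-order likelihood inference to the censoring model.

Our local expansion is that of \citet{wilks1938} and \citet{cramer1946}. Distant parameter values are excluded either by concavity or by the covering argument of \citet{wald1949}. In the latter we use square-root likelihood ratios, as in \citet{ih1981}, and groups of observations, as in \citet{kw1956}. The contribution here is to show that the bound \eqref{eq:km} below is all that these classical arguments need to know about $\hatG_n$.

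\section{Approximate validity under censoring}
\label{S:main}

\subsection{Regularity conditions}

\citet{cm2019} announce their theorem ``under mild assumptions'' without listing them, and some are certainly needed. For example, take the exponential model with rate in $\Theta=[1,\infty)$, with $\theta=1$ and $G=\unif(0,5)$. The relative likelihood and the plausibility both equal 1 whenever the score $\sum_i (D_i-T_i)$ is negative, which has probability tending to $1/2$. We therefore spell out conditions of the usual Cram\'er--Wald type.

Throughout, $f_\vartheta(x)$ is continuous in $\vartheta$, positive on a set $\XX \subseteq (0,\infty)$ that does not depend on $\vartheta$, and zero elsewhere. After removing a null set from $\XX$, we have $\bar F_\vartheta>0$ on $\XX$. For $x \in \XX$ and $c \in [0,\infty]$, the log-likelihood ratio of one unit is
\[ \ell_\vartheta(x,c) = \begin{cases} \log\{f_\vartheta(x)/f_\theta(x)\} & \text{if $x \leq c$}, \\ \log\{\bar F_\vartheta(c)/\bar F_\theta(c)\} & \text{if $x>c$}. \end{cases} \]
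Dots denote derivatives in $\vartheta$, matrices carry the operator norm, and $X \sim F_\theta$.

\begin{itemize}
\item[R1.] \emph{Smoothness.} $\Theta$ contains a closed ball $B$ centered at $\theta$ on which $f_\vartheta(x)$ is twice continuously differentiable, with $\int \sup_{\vartheta \in B} (\|\dot f_\vartheta\|+\|\ddot f_\vartheta\|)\,dx<\infty$. For some function $M$ with $\E M(X)<\infty$,
\[ \|\dot\ell_\theta(x,c)\|^2 + \|\ddot\ell_\vartheta(x,c)\| \leq M(x) \quad \text{for all $\vartheta \in B$ and all $x,c$}. \]

\item[R2.] \emph{Identifiability.} For the true $G$, no $\vartheta \neq \theta$ gives $(T_1,D_1)$ the same law as $\theta$ does, and the Fisher information $\E_{\theta,G}(\dot\ell_\theta\dot\ell_\theta^\top)$ is nonsingular.

\item[R3.] \emph{Behavior away from $\theta$.} One of the following holds.
\begin{itemize}
\item[(a)] $\Theta$ is convex and $\ell_\vartheta(x,c)$ is concave in $\vartheta$.
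\item[(b)] There are compact sets $K_1 \subseteq K_2 \subseteq \cdots \subseteq \Theta$ with $\int \sup_{\vartheta \in K_m} f_\vartheta\,dx<\infty$, and an integer $k \geq 1$, such that
\[ w_m(X_1,\ldots,X_k) = \sup_{\vartheta \in \Theta \setminus K_m} \frac1k \sum_{j=1}^k \log\frac{f_\vartheta(X_j)}{f_\theta(X_j)} \]
satisfies $\E w_1^+<\infty$ and $w_m \to -\infty$ almost surely as $m \to \infty$.
\end{itemize}
\end{itemize}

For compact $\Theta$, the requirement on $w_m$ is vacuous with $K_m=\Theta$. The true censoring distribution appears only in R2. It may have atoms, bounded or unbounded support, or mass at $\infty$.

\subsection{A bound on the Kaplan--Meier estimator}

Let $N(s)$ and $N(s+)$ count the units with $T_i \geq s$ and $T_i>s$, respectively, and let $N_0(s)$ count those censored at $s$. Since $N_0(s) \leq N(s)-N(s+)$,
\begin{equation}
\label{eq:km}
\hatG_n[x,\infty] = \prod_{s<x} \Bigl\{1-\frac{N_0(s)}{N(s)}\Bigr\} \geq \prod_{s<x} \frac{N(s+)}{N(s)} = \frac{N(x)}{n},
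\end{equation}
where the products run over the distinct observed times. This also follows from the familiar fact that the Kaplan--Meier curves for events and for censoring multiply to the empirical survival curve of the $T_i$.

Call a sequence $(G_n)$ of distributions on $[0,\infty]$ \emph{adequate} if
\[ \liminf_{n \to \infty} G_n[x,\infty]>0 \quad \text{for every $x$ with $\prob_{\theta,G}(T_1 \geq x)>0$}. \]
The constant sequence $G_n=G$ is adequate. By \eqref{eq:km} and the Glivenko--Cantelli theorem, so is $(\hatG_n)$, for almost every infinite data sequence.

\subsection{Validity properties}

Adequacy is the only property of the estimator needed for the following result.

\begin{thm}[\citealp{cm2019}]
\label{thm:valid}
Suppose that $Y^n$ is generated by \eqref{eq:data} and that the model is regular in the sense of R1--R3. Then, under $\prob_{\theta,G}$, the plausibility $p_{Y^n}(\theta;\hatG_n)$ in \eqref{eq:pl} converges in distribution to $\unif(0,1)$ as $n \to \infty$.
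\end{thm}

\begin{proof}
The proof is given in Appendix~\ref{S:proof}.
\end{proof}

The same proof covers every estimator that is almost surely adequate, consistent or not. Examples are the empirical distribution of the $T_i$ and the point mass at $\infty$, which amounts to simulating with no censoring.

Dispensing with contiguity also removes a difficulty in the original argument. Suppose that $G$ is continuous and that censoring has positive probability. Fix the realized $\hatG_n$, and consider the event that a fresh sample of size $n$ has a unit censored at an atom of $\hatG_n$. Under $(\theta,G)$ it has probability zero. Under $(\theta,\hatG_n)$ its probability tends to one. Indeed, \eqref{eq:km} gives $\hatG_n\{s\} \geq N_0(s)/n$, so each fresh unit is censored with probability at least $n^{-1}\sum_i (1-D_i)\bar F_\theta(T_i)$, which almost surely has a positive limit. The two sequences of laws are therefore not contiguous, despite the root-$n$ accuracy of $\hatG_n$.

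\section{Examples}
\label{S:examples}

We check R1--R3 for the three models in \citet{cm2019}, on their full parameter spaces and for every $G$ not concentrated at zero. For such a $G$, events in some interval $(0,\tau)$ are observed with positive density. Hence R2 holds if none of the functions $F_\vartheta-F_\theta$, for $\vartheta \neq \theta$, and $v^\top \dot F_\theta$, for $v \neq 0$, vanishes identically on $(0,\tau)$. We may choose any parametrization, since \eqref{eq:pl} does not depend on it. Below, $A$ denotes a constant that may change from one use to the next.

\subsection{Exponential}

With rate $\vartheta>0$, the function $\ell_\vartheta(x,c) = 1(x \leq c)\log(\vartheta/\theta) - (\vartheta-\theta)\min(x,c)$ is concave, so R3(a) holds. On $B=[\theta/2,3\theta/2]$ we have $|\dot f_\vartheta|+|\ddot f_\vartheta| \leq A(1+x^2)e^{-\theta x/2}$, and R1 holds with $M(x)=A(1+x^2)$. Finally, $\dot F_\vartheta(x)=xe^{-\vartheta x}>0$ for all $\vartheta$, which gives R2.

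\subsection{Weibull}

We use the parametrization in which the log-likelihood is known to be concave \citep{burridge1981,pratt1981}. For $\vartheta=(a,b) \in \RR \times (0,\infty)$, write
\[ \bar F_\vartheta(x)=S(z), \quad f_\vartheta(x)=b\,g(z)/x, \quad z=a+b\log x, \]
where $S(z)=\exp(-e^z)$ and $g=-S'$. The following hold on the whole real line:
\begin{itemize}
\item[(i)] $g$ and $S$ are positive, smooth, and log-concave;
\item[(ii)] $g$, $g'$, and $g''$ are $O(e^{-|z|})$;
\item[(iii)] the first two derivatives of $\log S$ are $O(e^z)$, and those of $\log g$ are $O(1+|z|+e^z)$.
\end{itemize}

Property (i) gives R3(a). It also gives R2, because two values of $F_\vartheta$ determine $(a,b)$, and $v^\top\dot F_\theta(x)=g(z)(v_1+v_2\log x)$ has at most one zero.

For R1, take a ball $B$ on which $0<b_0 \leq b \leq b_1$. By (ii), $\|\dot f_\vartheta\|+\|\ddot f_\vartheta\|$ is at most $A(1+\log^2 x)x^{-1}e^{-b_0|\log x|}$, which is integrable. By (iii), the first two $\vartheta$-derivatives of $\log f_\vartheta(x)$ are bounded by $A(1+|\log x|^3)(1+x^{b_1})$. Those of $\log\bar F_\vartheta(c)$ vanish at $c=0$, and for $0<c<x$ they are bounded by $Ac^b(1+\log^2 c)$, hence by $A(1+x^{b_1+1})$. So we may take $M(x)=A(1+\log^6 x)(1+x^{2b_1+2})$, which has finite mean.

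\subsection{Log-normal}

Take $(a,b)=(-\mu/\sigma,1/\sigma)$, and let $g$ and $S$ be the standard normal density and survival function. Properties (i) and (ii) are standard. For (iii), the hazard $h=g/S$ satisfies $h'=h(h-z)$, with $h \leq 2g$ for $z \leq 0$ and $h \leq 1+z$ for $z \geq 0$. The Weibull verification now applies unchanged. Left-censored log-normal data are covered too, since taking reciprocals of all times preserves the family and turns left censoring into right censoring.

\section{Conclusion}
\label{S:discuss}

In a regular model, large-sample validity of the plug-in inferential model follows from a deterministic inequality for the Kaplan--Meier estimator and the classical proof of Wilks's theorem. We have chosen familiar regularity conditions and do not claim that they are the weakest possible.

The argument also shows the limits of Theorem~\ref{thm:valid}. Its conclusion survives even if the simulation ignores censoring, so it cannot by itself account for the small-sample accuracy reported by \citet{cm2019}. Any benefit of estimating $G$ well must appear at higher order.

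\appendix

\section{Proof of Theorem~\ref{thm:valid}}
\label{S:proof}

We first deduce the theorem from the following form of Wilks's theorem, and then prove the latter.

\begin{lem}
\label{lem:wilks}
Assume R1--R3, and let $(G_n)$ be a nonrandom adequate sequence. Then $-2\log R_{Y^n}(\theta) \to \chisq(q)$ in distribution under $\prob_{\theta,G_n}$.
\end{lem}

Let $H$ be the distribution function of $e^{-W/2}$, where $W \sim \chisq(q)$. Since $H$ is continuous, the lemma gives $H^n_{\theta,G_n} \to H$ uniformly for every adequate sequence. Almost every realization of $(\hatG_n)$ is adequate, so
\[ p_{Y^n}(\theta;\hatG_n) - H(R_{Y^n}(\theta)) \to 0 \quad \text{almost surely}. \]
The lemma with $G_n=G$ gives $H(R_{Y^n}(\theta)) \to \unif(0,1)$ in distribution, and the theorem follows.

\begin{proof}[Proof of Lemma~\ref{lem:wilks}]
Write $\prob_n$ and $\E_n$ for probability and expectation under $(\theta,G_n)$. ``With high probability'' means with $\prob_n$-probability tending to one. Put $\Lambda_n(\vartheta)=\sum_i \ell_\vartheta(X_i,C_i)$, so that $\Lambda_n(\theta)=0$ and $-2\log R_{Y^n}(\theta)=2\sup_\Theta \Lambda_n$.

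Adequacy enters through one inequality. Let $J=\{x \in \XX: G[x,\infty]>0\}$, on which $\prob_{\theta,G}(T_1 \geq x)=\bar F_\theta(x)G[x,\infty]>0$. If $\psi \geq 0$ is not almost everywhere zero on $J$, then Fatou's lemma gives
\begin{equation}
\label{eq:fatou}
\liminf_n \E_n\{\psi(X)1(X \leq C)\} \geq \int_J \psi(x) f_\theta(x) \liminf_n G_n[x,\infty]\,dx > 0.
\end{equation}
None of the functions $f_\vartheta-f_\theta$, for $\vartheta \neq \theta$, and $v^\top\dot f_\theta$, for $v \neq 0$, is almost everywhere zero on $J$. Otherwise its integral over $(0,c]$ would vanish for $G$-almost every $c$. Then $\ell_\vartheta$ or $v^\top\dot\ell_\theta$ would be zero $\prob_{\theta,G}$-almost surely, contrary to R2.

\medskip
\emph{Step 1: the maximum near $\theta$.} By R1 we may differentiate $\int_0^c f_\vartheta\,dx+\bar F_\vartheta(c)=1$ twice under the integral sign. This gives the usual identities for each $c$, and hence
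\[ \E_n\dot\ell_\theta=0, \qquad -\E_n\ddot\ell_\theta=\E_n(\dot\ell_\theta\dot\ell_\theta^\top)=:\Sigma_n. \]
Since $\|\Sigma_n\| \leq \E M(X)$, it suffices to argue along subsequences on which $\Sigma_n$ has a limit $\Sigma$. This limit is positive definite, by \eqref{eq:fatou} with $\psi=(v^\top\dot f_\theta/f_\theta)^2$. The law of $M(X)$ does not depend on $n$, so the bound $\|\dot\ell_\theta\|^2 \leq M$ gives Lindeberg's condition. Thus $Z_n=n^{-1/2}\dot\Lambda_n(\theta) \to \nm(0,\Sigma)$ in distribution.

Take any $\delta_n \to 0$ with $n^{1/2}\delta_n \to \infty$, and let $B_n$ be the closed ball of radius $\delta_n$ about $\theta$. We claim that
\[ e_n := \sup_{\vartheta \in B_n} \|n^{-1}\ddot\Lambda_n(\vartheta)+\Sigma\| \to 0 \quad \text{in probability}. \]
Splitting the summands according to whether $M(X_i) \leq s$ shows that each entry of $n^{-1}\ddot\Lambda_n(\theta)+\Sigma_n$ has mean absolute value at most $sn^{-1/2}+2\E\{M1(M>s)\}$. This tends to zero for $s=n^{1/4}$. Replacing $\theta$ by $\vartheta \in B_n$ changes $n^{-1}\ddot\Lambda_n$ by at most $n^{-1}\sum_i \omega_n(X_i)$, where
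\[ \omega_n(x)=\sup_{\vartheta \in B_n}\sup_c \|\ddot\ell_\vartheta(x,c)-\ddot\ell_\theta(x,c)\| \leq 2M(x). \]
By R1, the Hessians of $\log f_\vartheta(x)$ and $\log\bar F_\vartheta(c)$ are continuous in $(\vartheta,c)$ on the compact set $B \times [0,x]$. So $\omega_n(x) \to 0$, dominated convergence gives $\E\omega_n(X) \to 0$, and the claim follows.

Taylor's theorem now gives
\begin{equation}
\label{eq:taylor}
\bigl| 2\Lambda_n(\theta+n^{-1/2}u) - 2u^\top Z_n + u^\top\Sigma u \bigr| \leq e_n\|u\|^2, \quad \|u\| \leq n^{1/2}\delta_n.
\end{equation}
With high probability, both quadratics $2u^\top Z_n-u^\top(\Sigma \pm e_n I)u$ are strictly concave and have their maximizers $(\Sigma \pm e_n I)^{-1}Z_n$ in this range. Then $2\sup_{B_n}\Lambda_n$ lies between the two values $Z_n^\top(\Sigma \pm e_n I)^{-1}Z_n$, so it converges in distribution to $\chisq(q)$.

\medskip
\emph{Step 2: the rest of $\Theta$.} It remains to choose $\delta_n$ so that $\Lambda_n<0$ outside $B_n$ with high probability. Under R3(a), take $\delta_n=n^{-1/4}$. By \eqref{eq:taylor}, with high probability $\Lambda_n$ is negative on the boundary of $B_n$, and then by concavity it is negative outside. This finishes the proof in the concave case, which includes all the models of Section~\ref{S:examples}.

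Under R3(b), it is enough to treat the set $\|\vartheta-\theta\| \geq \delta$ for each fixed $\delta>0$, since we can then let $\delta_n \to 0$ slowly. We treat separately its parts inside and outside $K_m$.

\emph{Inside $K_m$.} Fix any $m$ and any $\eta \in K_m$ other than $\theta$, and put $\rho=e^{\ell_\eta}$. Since $\E_n\rho=1$, we have $1-\E_n\rho^{1/2}=\frac12\E_n(\rho^{1/2}-1)^2$, so $\limsup_n \E_n\rho^{1/2}<1$ by \eqref{eq:fatou}. For a neighborhood $V$ of $\eta$ in $K_m$, let $f_V=\sup_{\vartheta \in V} f_\vartheta$. Define $\rho_V$ like $\rho$, with $f_V(x)$ and $\int_c^\infty f_V\,dx$ in place of $f_\eta(x)$ and $\bar F_\eta(c)$. Then $e^{\ell_\vartheta} \leq \rho_V$ for all $\vartheta \in V$, and $\E_n\rho_V=\int f_V\,dx$. Hence
\[ \E_n\rho_V^{1/2} \leq \E_n\rho^{1/2}+\E_n(\rho_V-\rho)^{1/2} \leq \E_n\rho^{1/2}+\Bigl(\int f_V\,dx-1\Bigr)^{1/2}. \]
The last term does not depend on $n$, and by dominated convergence it tends to zero as $V$ shrinks. For small $V$, Markov's inequality therefore gives
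\[ \prob_n\Bigl(\sup_V \Lambda_n \geq 0\Bigr) \leq \bigl(\E_n\rho_V^{1/2}\bigr)^n \to 0. \]
Finitely many such $V$ cover the compact set $\{\vartheta \in K_m: \|\vartheta-\theta\| \geq \delta\}$.

\emph{Outside $K_m$.} By \eqref{eq:fatou} with $\psi=1$ and Chebyshev's inequality, there is $\gamma>0$ such that, with high probability, at least $\gamma n+k$ units are uncensored. At least a fraction $\gamma^k$ of the $k$-subsets of units are then wholly uncensored. Put $\kappa=1+3/\gamma$, and use dominated convergence to fix $m$ with $\E(w_m+\kappa)^+<\gamma^k$.

The average of an integrable symmetric function over all $k$-subsets of an iid sample converges almost surely to its mean \citep[Sec.~5.4]{serfling1980}. So, with high probability, $(w_m+\kappa)^+$ has average less than $\gamma^k$ over all $k$-subsets of $X_1,\ldots,X_n$, and hence less than 1 over the wholly uncensored ones. The average of $w_m$ over the latter is then less than $1-\kappa=-3/\gamma$. For every $\vartheta \notin K_m$, this average bounds from above the mean of $\log\{f_\vartheta(X_i)/f_\theta(X_i)\}$ over the uncensored units. These units thus contribute at most $-3n$ to $\Lambda_n(\vartheta)$.

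A censored unit contributes at most $-\log\bar F_\theta(C_i) \leq -\log\bar F_\theta(X_i)$. The variables $-\log\bar F_\theta(X_i)$, $i=1,\ldots,n$, are iid standard exponential, so their sum is at most $2n$ with high probability. Therefore $\Lambda_n \leq -n$ outside $K_m$ with high probability, which completes the proof.
\end{proof}

\end{document}
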